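\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Matrosov's theorem using decrescent auxiliary functions:\\
uniform boundedness in place of uniform stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nested Matrosov theorem deduces uniform global asymptotic stability (UGAS) from a finite family of auxiliary functions, provided that uniform global stability is known beforehand. We show that stability need not be assumed. If the auxiliary functions tend to zero with the state, uniformly in time, and solutions cannot leave the origin arbitrarily fast, then UGAS is equivalent to uniform boundedness of solutions. No sign is imposed on any of the functions, and the nested theorem is recovered as a special case. The ordering of the functions is replaced by a convexity condition on the bounds of their derivatives. When the auxiliary functions are locally Lipschitz functions of time and state, we also obtain a necessary and sufficient sign test for local uniform asymptotic stability. If, moreover, the solutions are uniformly bounded and the vector field is bounded on balls, a smooth convex function of the auxiliary functions is a strict Lyapunov function on any given ball. The results are applied to interconnected chains of integrators with indefinite storage functions.
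\end{abstract}

\section{Introduction}

The analysis of a time-varying control system usually has two steps. First one finds a positive definite function that does not increase along solutions, which gives uniform stability. Then one proves convergence, for instance with Matrosov's theorem \cite{Mat,RHL} and a second, bounded, auxiliary function. Teel, Lor\'{\i}a, Panteley and Popovi\'c \cite{TLPP,LPPT} made the second step much more flexible. Their \emph{nested} theorem allows any finite number of auxiliary functions, each of which has to decrease only where the bounds on the derivatives of its predecessors vanish. The first step remains a hypothesis of their theorem. The following example suggests that the auxiliary functions may already contain the information needed for that step.

\begin{example}\label{ex:intro}
Consider
\[
\dot x_1=-a(t,x)x_1^3,\qquad \dot x_2=-x_2^3+b(t,x)x_1,\qquad a\ge1,\quad |b|\le1 .
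\]
The functions $V_1=x_1^2/2$ and $V_2=x_2^2/2$ satisfy
\[
\dot V_1\le Y_1:=-x_1^4,\qquad \dot V_2\le Y_2:=-x_2^4+|x_1x_2| .
\]
These bounds are nested, since $Y_1\le0$ and $Y_2=-x_2^4$ when $Y_1=0$. However, $V_1$ is only semidefinite, and every sum $K_1Y_1+K_2Y_2$ with $K_2>0$ is positive at the points $x_1=x_2\neq 0$ near the origin. So no constant weights prove stability. A convex function of $(V_1,V_2)$ does: for $W=V_1+\frac{16}{5}V_2^5$, Young's inequality gives
\[
\dot W\le -x_1^4-x_2^{12}+|x_1||x_2|^9\le-\tfrac34x_1^4-\tfrac14x_2^{12}.
\]
This is the familiar change of supply functions \cite{ST}. It works because $V_2$ tends to zero with $x$, so that its weight can be made to fade near the origin. We shall see that a convex function with this effect exists for any number of such auxiliary functions, of any sign, with any continuous nested bounds.
\end{example}

The nested theorem has been developed in three directions. It has been extended to hybrid systems \cite{SanT} and to differential inclusions \cite{TNLT,KDT}; there, stability is assumed or is supplied by a positive definite Lyapunov function. Strict Lyapunov functions have been built from auxiliary functions in \cite{MN,MMB}, starting from a positive definite weak Lyapunov function and from bounds of a special triangular form. Finally, Astolfi and Praly \cite{AP} and Scarciotti, Praly and Astolfi \cite{SPA} dispense with stability and study the convergence of bounded solutions to sets. Their basic conclusion is that a lower limit vanishes, and true limits require further assumptions. Saoud \cite{Sao} obtains limits for autonomous systems with two functions when the coupling term is linearly bounded, so that constant weights suffice. That hypothesis fails in Example~\ref{ex:intro}.

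\subsection{Contributions of this paper}

We work with auxiliary functions that are \emph{decrescent}, that is, bounded in absolute value by a class $\K$ function of the norm of the state. We also ask that solutions need a uniformly positive time to move away from the origin, which is true whenever the vector field is bounded near the origin. In this setting we prove the following.

\begin{itemize}
\item UGAS is equivalent to uniform boundedness of solutions (Theorem~\ref{thm:main}). The hypotheses of the nested theorem imply ours (Proposition~\ref{prop:contains}), even when its auxiliary functions are not decrescent.
\item For functions of time and state, local uniform asymptotic stability is equivalent to a sign condition on their values, which involves no solutions. If the solutions are uniformly bounded and the vector field is bounded on balls, the functions combine into a strict Lyapunov function on each ball (Theorem~\ref{thm:lyap}). Neither a positive definite function nor a triangular form is needed to begin with.
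\item The nesting is replaced by an order-free condition. In dimension at least two, and for bounds that admit an equilibrium at the origin, it is the weakest possible condition on the bounds (Proposition~\ref{prop:sharp}). Decrescence cannot be omitted either (Proposition~\ref{prop:case}).
\end{itemize}

Unlike \cite{AP,SPA}, we study convergence to the origin only. Unlike the formulas of \cite{MN,MMB}, our Lyapunov function is a series whose constants come from compactness arguments.

Several earlier ideas enter. Our estimate on solutions is a form of Krasovskii's ``property A'', which he related to a single decrescent function with a definite derivative \cite{Kra}. The sign test is related to the theory of semidefinite Lyapunov functions \cite{IKO,IS}, where stability on the zero set of the function is a hypothesis. The compactness argument in Claim~\ref{cl:weights} is that of \cite{TLPP}. Summing countably many monotone functions, each strictly monotone on a part of the space, is a standard device of Conley theory; see \cite{BS}. The main new step is the convex construction in Claim~\ref{cl:convex}, which keeps the sum regular at the origin and makes it detect every nonzero value of the auxiliary functions.

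We proceed from the particular to the general. Section~\ref{sec:case} examines a scalar system that shows what can go wrong without stability. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:channels} applies them to interconnected chains. The main theorems are proved in Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes.

\subsection{Mathematical preliminaries}

The Euclidean norm is $|\cdot|$. We write $\B(\Delta)=\{x:|x|\le\Delta\}$ and $\mathcal H(\delta,\Delta)=\{x:\delta\le|x|\le\Delta\}$. The classes $\K$, $\K_\infty$ and $\K\mathcal L$ have their usual meaning. Inequalities between vectors are componentwise, and $e_1,\dots,e_j$ is the standard basis of $\R^j$. We write $s\prec0$ if $s\ne0$ and the first nonzero component of $s$ is negative, and $s\succ0$ if $-s\prec0$. A convex combination of vectors $s\prec0$ is again $\prec0$.

We consider
\begin{equation}\label{eq:sys}
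\dot x=f(t,x),\qquad t\in\R,\quad x\in\R^n,
\end{equation}
where $f$ satisfies the Carath\'eodory conditions. Thus solutions exist, and a bounded maximal solution is defined for all $t\ge t_0$. Solutions need not be unique, and each definition refers to all of them.

\begin{definition}
The solutions of \eqref{eq:sys} are \emph{uniformly globally bounded} (UGB) if for each $r>0$ there is $\Delta>0$ such that $|x(t_0)|\le r$ implies $|x(t)|\le\Delta$ for all $t\ge t_0$. The origin is \emph{uniformly stable} if for each $\eps>0$ there is $\delta>0$ such that $|x(t_0)|\le\delta$ implies $|x(t)|\le\eps$ for all $t\ge t_0$. It is \emph{uniformly globally stable} (UGS) if both properties hold. Equivalently, $|x(t)|\le\gamma(|x(t_0)|)$ for some $\gamma\in\K_\infty$ and all $t\ge t_0$.
\end{definition}

\begin{definition}
The origin \emph{uniformly attracts} $\B(r)$ if for each $\eps>0$ there is $T>0$ such that $|x(t_0)|\le r$ implies $|x(t)|\le\eps$ for all $t\ge t_0+T$. It is \emph{uniformly asymptotically stable} (UAS) if it is uniformly stable and uniformly attracts some ball of positive radius. It is UGAS if it is UGS and uniformly attracts every ball.
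\end{definition}

The nested theorem \cite[Theorem 1]{TLPP} states that the origin is UGAS under the following hypotheses.
\begin{itemize}
\item[(M1)] The origin is UGS.
\item[(M2)] For each $\Delta>0$ there are $\mu>0$, locally Lipschitz functions $V_1,\dots,V_j$, a function $\phi$ and continuous functions $Y_1,\dots,Y_j$ such that $|V_i|\le\mu$, $|\phi|\le\mu$ and $\dot V_i\le Y_i(x,\phi(t,x))$ on $\R\times\B(\Delta)$.
\item[(M3)] For $(z,\psi)\in\B(\Delta)\times\B(\mu)$ and each $k$, we have $Y_k(z,\psi)\le0$ whenever $Y_i(z,\psi)=0$ for all $i<k$. All the $Y_i(z,\psi)$ vanish together only if $z=0$.
\end{itemize}
We read the inequality in (M2) as holding almost everywhere along each solution, which is how it is used in \cite{TLPP}. With $Y=(Y_1,\dots,Y_j)$, condition (M3) implies
\begin{equation}\label{eq:nested}
Y(z,\psi)\prec0\qquad\text{whenever } z\ne0 .
\end{equation}

\section{A bounded but unstable system: a case study}\label{sec:case}

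To motivate our hypotheses, we first check that (M1) cannot simply be replaced by boundedness. For $k\ge1$ let $t_k=2k(k+1)$ and $I_k=[t_k-k,t_k]$. Let $b(t)=e^{t-t_k}$ on $I_k$, and $b(t)=0$ outside these intervals. Consider the scalar system
\begin{equation}\label{eq:case}
\dot x=-x+2\max\{-b(t),\min\{b(t),x\}\}.
\end{equation}
Its right-hand side vanishes at $x=0$ and has Lipschitz constant one in $x$.

\begin{proposition}\label{prop:case}
The solutions of \eqref{eq:case} are UGB, and (M2) and (M3) hold with $j=1$. The origin is not uniformly stable.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:case}}

Along solutions,
\begin{equation}\label{eq:abs}
\tfrac{d}{dt}|x|=-|x|+2\min\{b(t),|x|\}.
\end{equation}
Since $b\le1$, we have $|x(t)|\le M:=\max\{|x(t_0)|,2\}$. On $I_k$ the function $b$ is itself a solution. It goes from $e^{-k}$ to $1$, so uniform stability fails.

Let $V(t_0,x_0)=\int_{t_0}^\infty|x(t)|\,dt$, where $x(t_0)=x_0$. By \eqref{eq:abs},
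\[
V(t_0,x_0)\le|x_0|+2\int_{t_0}^\infty\min\{b(t),|x(t)|\}\,dt .
\]
The first interval $I_k$ that meets $[t_0,\infty)$ contributes at most $1$ to the last integral. Each later $I_k$ is preceded by a gap of length $3k$ on which $\dot x=-x$, so $|x|\le Me^{-3k}e^{k}$ on $I_k$. These intervals contribute at most $M\sum_k ke^{-2k}\le M$. Hence $V\le|x_0|+2+2M$.

The distance between two solutions is multiplied by $e^{-3k}$ over the gap before $I_k$, and by at most $e^k$ on $I_k$. Its integral over $[t_0,\infty)$ is therefore at most a constant times the initial distance, locally uniformly in $t_0$. So $V$ is Lipschitz in $x$, locally uniformly in $t$. Since $\dot V=-|x|$ along solutions, $V$ is locally Lipschitz in $(t,x)$. Thus (M2) and (M3) hold with $Y_1=-|z|$. \qed

\medskip
An excursion from $e^{-k}$ to $1$ lowers $V$ by a fixed amount. This is possible because $V(t_k-k,e^{-k})\ge1-e^{-k}$: the function can be of order one arbitrarily close to the origin. A single decrescent function with $\dot V\le-|x|$ would be small both before and after the excursion, which would rule it out. With several nested functions the matter is less clear, because all but the first may increase. The next section shows that decrescence is still enough.

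\section{Matrosov's theorem using decrescent auxiliary functions}\label{sec:main}

Our first assumption is a short-time substitute for stability.

\begin{assumption}\label{as:1}
For each $\eps>0$ there are $\delta,\tau>0$ such that, along every solution, $|x(t_0)|\le\delta$ implies $|x(t)|\le\eps$ for $t\in[t_0,t_0+\tau]$.
\end{assumption}

It holds if $x^\top f(t,x)$ is bounded above on $\R\times\B(r)$ for some $r>0$, because $\frac{d}{dt}|x|^2$ is then bounded above there. It also holds if the origin is uniformly stable, so it is necessary for UAS. The other two assumptions refer to a given ball $\B(\Delta)$.

\begin{assumption}\label{as:2}
There exist an integer $j\ge1$, a compact subset $P$ of a Euclidean space, a function $\omega\in\K$ and a continuous map $Y:\B(\Delta)\times P\to\R^j$ with the following property. For each solution $x:[t_0,t_1]\to\B(\Delta)$ there are an absolutely continuous $v:[t_0,t_1]\to\R^j$ and a function $\psi:[t_0,t_1]\to P$ such that
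\begin{align}
|v(t)|&\le\omega(|x(t)|)&&\text{for all }t,\label{eq:decr}\\
\dot v(t)&\le Y(x(t),\psi(t))&&\text{for almost all }t.\label{eq:diss}
\end{align}
\end{assumption}

\begin{assumption}\label{as:3}
No convex combination of finitely many vectors $Y(z,\psi)$, with $z\in\B(\Delta)\setminus\{0\}$ and $\psi\in P$, is componentwise nonnegative.
\end{assumption}

In applications, $v(t)=V(t,x(t))$ with $V=(V_1,\dots,V_j)$, and $\psi(t)=\phi(t,x(t))$. If $V$ does not depend on time, \eqref{eq:decr} is no restriction, since we may subtract $V(0)$. Assumption~\ref{as:3} follows from \eqref{eq:nested}. It also covers bounds such as $Y=(-z_1^2+z_2^2/2,\,-z_2^2+z_1^2/2)$, which are not nested in either order.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item If Assumptions~\ref{as:2} and \ref{as:3} hold on $\B(\Delta)$, there is $\beta\in\K\mathcal L$ such that every solution $x:[t_0,t_1]\to\B(\Delta)$ satisfies, for all $t\in[t_0,t_1]$,
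\begin{equation}\label{eq:two}
|x(t)|\le\max\big\{\beta(|x(t_0)|,t-t_0),\ \beta(|x(t_1)|,t_1-t)\big\}.
\end{equation}
In particular, every solution that remains in $\B(\Delta)$ for all $t\ge t_0$ satisfies $|x(t)|\le\beta(|x(t_0)|,t-t_0)$.
\item If Assumptions~\ref{as:2} and \ref{as:3} hold on every ball, with data that may depend on the ball, then the origin is UGAS if and only if the solutions are UGB.
\end{enumerate}
\end{theorem}

When the auxiliary functions are functions of time and state, more can be said.

\begin{theorem}\label{thm:lyap}
Let Assumptions~\ref{as:2} and \ref{as:3} hold on $\B(\Delta)$ with $v(t)=V(t,x(t))$, where $V$ is locally Lipschitz and $|V(t,x)|\le\omega(|x|)$ on $\R\times\B(\Delta)$. There exist an orthogonal matrix $L$, a convex $C^\infty$ function $\Psi:\R^j\to[0,\infty)$ and $\alpha,\alpha_2\in\K$, all determined by $Y$ and $\omega$, with the properties below. If \eqref{eq:nested} holds, we may take $L=I$. Put $W(t,x)=\Psi(LV(t,x))$.
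\begin{enumerate}
\item $W(t,x)\le\alpha_2(|x|)$ on $\R\times\B(\Delta)$, and $\dot W\le-\alpha(W)$ almost everywhere along solutions in $\B(\Delta)$.
\item If $x_0\in\B(\Delta)$ and $LV(t_0,x_0)\prec0$, every maximal solution from $(t_0,x_0)$ leaves $\B(\Delta)$.
\item Under Assumption~\ref{as:1}, the following are equivalent:
\begin{enumerate}
\item the origin is UAS;
\item for some $r>0$, all solutions that start in $\B(r)$ remain in $\B(\Delta)$;
\item for some $r\in(0,\Delta]$, the closure of $\{LV(t,x):t\in\R,\ |x|\le r\}$ contains no vector $w\prec0$.
\end{enumerate}
\item Let $r$ be as in (b). Suppose that, on $\R\times\B(\Delta)$, either $f$ is bounded or $|V(t,x)|\ge\omega_1(|x|)$ for some $\omega_1\in\K$. Then $W(t,x)\ge\alpha_1(|x|)$ on $\R\times\B(r)$ for some $\alpha_1\in\K$. Hence $W$ is a strict Lyapunov function on $\B(r)$.
\end{enumerate}
\end{theorem}

The functions in (M2) are only bounded, so the next statement needs a proof.

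\begin{proposition}\label{prop:contains}
Hypotheses (M1)--(M3) imply UGB, Assumption~\ref{as:1}, and Assumptions~\ref{as:2} and \ref{as:3} on every ball. Thus Theorem~\ref{thm:main} contains the nested Matrosov theorem.
\end{proposition}

\begin{proof}
UGB and Assumption~\ref{as:1} follow from (M1). Given a solution $x:[t_0,t_1]\to\B(\Delta)$, let $\bar r(t)=\max_{s\in[t,t_1]}|x(s)|$. For $t'<t''$ we have $0\le\bar r(t')-\bar r(t'')\le\int_{t'}^{t''}|\dot x|$, so $\bar r$ is nonincreasing and absolutely continuous. By (M1), $|x|\le\bar r\le\gamma(|x|)$. Put
\[
v_i(t)=\bar r(t)\,\big(V_i(t,x(t))+\mu\big).
\]
Then $0\le v_i\le2\mu\gamma(|x|)$ and $\dot v_i\le\bar r\,Y_i(x,\phi(t,x))$. So Assumption~\ref{as:2} holds with $P=\B(\mu)\times[0,\Delta]$, the signal $(\phi,\bar r)$ and the bound $\widetilde Y(z,\psi,s)=\max\{s,|z|\}\,Y(z,\psi)$. This bound inherits \eqref{eq:nested}.
\end{proof}

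\begin{remark}
Suppose that (M1) is certified by a locally Lipschitz $V_0$ that does not increase along solutions and lies between two $\K_\infty$ functions of $|x|$. The same computation shows that the functions $V_0\,(V_i+\mu+1)$ satisfy the hypotheses of Theorem~\ref{thm:lyap}, including the lower bound in item~4. This yields a strict Lyapunov function on every ball under (M2) and (M3), with no further structure.
\end{remark}

For Lipschitz systems, boundedness may be checked one initial state at a time. The next result is a counterpart of \cite[Theorem 2]{TLPP}, which assumes local uniform stability.

\begin{corollary}
Let $f(t,0)\equiv0$, let $f$ be locally Lipschitz in $x$ uniformly in $t$, and let Assumptions~\ref{as:2} and \ref{as:3} hold on every ball. Suppose that for each $x_0$ there is $M$ such that $|x(t,t_0,x_0)|\le M$ for all $t_0$ and all $t\ge t_0$. Then the origin is UGAS.
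\end{corollary}

\begin{proof}
Assumption~\ref{as:1} holds, so it suffices to prove UGB. Fix $r>0$ and $x_0$ with $|x_0|=r$. Theorem~\ref{thm:main} on $\B(M)$ gives $T$ such that $|x(t_0+T,t_0,x_0)|\le r/3$ for all $t_0$. Let $\lambda$ be a Lipschitz constant of $f$ on $\B(M+r)$. By Gronwall's inequality, a solution that starts within $re^{-\lambda T}/3$ of $x_0$ stays in $\B(M+r)$ for $T$ units of time, and is then in $\B(2r/3)$. Finitely many such neighborhoods cover the sphere $|x|=r$. Hence there is $M^*\ge r$ such that a solution that meets this sphere stays in $\B(M^*)$ until it next enters $\B(2r/3)$. So solutions that start in $\B(r)$ never leave $\B(M^*)$.
\end{proof}

Finally, Assumption~\ref{as:3} cannot be relaxed, even for systems known to be stable. The proof is in the Appendix.

\begin{proposition}\label{prop:sharp}
Let $n\ge2$, let $Y:\B(\Delta)\times P\to\R^j$ be continuous with $P$ compact, and suppose that $Y(0,\psi_0)\ge0$ for some $\psi_0\in P$. If Assumption~\ref{as:3} fails, there is a UGS system \eqref{eq:sys}, with $f$ continuous, that satisfies Assumption~\ref{as:2} with this $Y$ and has a solution in $\B(\Delta)$ that does not converge to zero.
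\end{proposition}

\subsection{Example: the case study revisited}

System \eqref{eq:case} satisfies every hypothesis of item~2 of Theorem~\ref{thm:main} except \eqref{eq:decr}, and it is UGB. So \eqref{eq:decr} cannot be weakened to boundedness.

The same system marks a second limit. When stability is known, one may use a different family of functions on each annulus $\mathcal H(\delta,\Delta)$, as in \cite{KDT}. Here one family must serve all the annuli in a given ball. Indeed, let $\chi_\delta$ be a smooth function that vanishes near $0$ and equals $1$ for $|x|\ge\delta/2$, and let $V$ be as in Section~\ref{sec:case}. Then $\chi_\delta V$ is decrescent and its derivative is $-|x|$ on $\mathcal H(\delta,\Delta)$, yet the origin is not uniformly stable.

\section{Communication channels with indefinite storage}\label{sec:channels}

\subsection{Problem setting and its solution}

We consider a variant of the chains of port-interconnected integrators studied in \cite{TLPP}. Our blocks are scalar, and each chain has one time-dependent channel gain. On the other hand, the storage functions may have any sign, and the chains disturb one another, so the total energy may increase.

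There are $N$ chains, with states $x^k\in\R^p$, $p\ge2$, and $x=(x^1,\dots,x^N)$. The outputs are $y^k_i=U_{k,i}'(x^k_i)$, with $y^k_0=0$, and
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot x^k_i&=g_k(t)\,(y^k_{i+1}-y^k_{i-1})+d^k_i(t,x),\qquad 1\le i<p,\\
\dot x^k_p&=-g_k(t)\,y^k_{p-1}-a_k(t,x)\,y^k_p+d^k_p(t,x).
\end{aligned}
\end{equation}
We assume the following.
\begin{itemize}
\item Each $U_{k,i}$ is $C^2$, $U_{k,i}(0)=0$, and $U_{k,i}'(s)=0$ if and only if $s=0$.
\item Each $g_k$ is $C^1$, with $g_k$ and $\dot g_k$ bounded, and there are $T,\mu_0>0$ such that $\int_t^{t+T}g_k^2\ge\mu_0$ for all $t$.
\item The functions $a_k$ and $d^k$ are continuous, $0<a_-\le a_k\le a_+$, and $|d^k(t,x)|\le D_k(x)$. Here $D_k$ is continuous, $D_1\equiv0$, and $D_k(x)=0$ whenever $x^1=\dots=x^{k-1}=0$.
\end{itemize}
No rate is prescribed for the vanishing of $U_{k,i}'$ or $D_k$.

\begin{theorem}\label{thm:chain}
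Under these assumptions, every bounded maximal solution of \eqref{eq:chain} converges to zero, and the origin is UGAS if and only if the solutions are UGB. The origin is UAS if and only if all the $U_{k,i}$ are nonnegative. If one of them is not, there are unbounded solutions that start arbitrarily close to the origin.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:chain}}

The vector field is bounded on balls, so Assumption~\ref{as:1} holds. Fix $\Delta$, and let $\nu$ be a generic constant depending on $\Delta$. Consider one chain, write $\xi=x^k$, and drop the index $k$ elsewhere. On $\B(\Delta)$ we have $|y_i|\le\nu|\xi_i|$. As in \cite{TLPP}, we use the energy, cross terms, and a filtered version of the gain:
\[
E=\sum_{i=1}^pU_i(\xi_i),\qquad F_m=g^3\,\xi_{m+1}\,y_m\quad(m=p-1,\dots,1),\qquad G=-\theta(t)|\xi|^2 .
\]
Here $\theta(t)=\int_t^\infty e^{t-s}g(s)^2ds$. This function is bounded, and satisfies $\theta\ge\theta_0:=e^{-T}\mu_0$ and $\dot\theta=\theta-g^2$. Differentiation gives
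\begin{align*}
\dot E&\le-a_-y_p^2+\nu D(x),\\
\dot F_m&\le-g^4y_m^2+\nu\Big(\sum_{l>m}|g\xi_l|+D(x)\Big),\\
\dot G&\le-\theta_0|\xi|^2+\nu\big(|g||\xi|+|\xi_p|+D(x)\big).
\end{align*}
In $\dot F_m$, the negative term comes from $g^3\dot\xi_{m+1}y_m$, and the other two terms of the product rule contain the factor $g\xi_{m+1}$.

Let $V$ list the functions $E,F_{p-1},\dots,F_1,G$ of chain $1$, then those of chain $2$, and so on. It is $C^1$, decrescent on each ball, and independent of $\Delta$. Let $Y$ list the corresponding right-hand sides, with $\psi=(g_1,\dots,g_N)$.

We check \eqref{eq:nested}. Let $x\ne0$, and let $k$ be the first index with $x^k\ne0$. Then $D_l(x)=0$ for $l\le k$, so all the bounds of the earlier chains vanish. There are three cases in chain $k$. If $\xi_p\ne0$, the bound for $E$ is negative. If $\xi_p=0$ and $g\ne0$, let $m$ be the largest index with $\xi_m\ne0$; the bounds before that of $F_m$ vanish, and that of $F_m$ is negative. If $\xi_p=0$ and $g=0$, all the bounds vanish except that of $G$, which is negative.

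Theorem~\ref{thm:main} now gives the first sentence of the statement, and Theorem~\ref{thm:lyap} applies on every ball with $L=I$. Note that each $U_{k,i}$ is strictly monotone on each of the two half-lines from $0$.

\subsubsection{Necessity}

If $U_{k,i}$ takes a negative value, then $U_{k,i}(s)<0$ for arbitrarily small $|s|$. Let $x$ be the state whose only nonzero coordinate is $x^k_i=s$. The functions of the earlier chains vanish at $x$, and the energy of chain $k$ is negative. So $V(t,x)\prec0$. By item~2 of Theorem~\ref{thm:lyap}, every maximal solution from $x$ leaves every ball.

\subsubsection{Sufficiency}

If all the $U_{k,i}$ are nonnegative, they are positive definite. Let $w=\lim_q V(t_q,x_q)$ with $x_q\in\B(\Delta)$. Passing to a subsequence, we may assume that $x_q\to x$. If $x=0$, then $w=0$. Otherwise let $k$ be the first index with $x^k\ne0$. The components of $w$ that belong to earlier chains vanish, and the next one is the energy of chain $k$ at $x^k$, which is positive. So $w\succ0$, and condition (c) of Theorem~\ref{thm:lyap} holds. \qed

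\section{Proof of Theorems \ref{thm:main} and \ref{thm:lyap}}\label{sec:proof}

Let Assumptions~\ref{as:2} and \ref{as:3} hold on $\B(\Delta)$, and put $R=\omega(\Delta)$. We establish five claims. The first is the classical lexicographic separation argument. It shows that Assumption~\ref{as:3} is a nesting condition in suitable coordinates.

\begin{claim}\label{cl:flag}
Let $S=\{Y(z,\psi):z\in\B(\Delta)\setminus\{0\},\ \psi\in P\}\cup\{-e_1,\dots,-e_j\}$. There is an orthogonal matrix $L$ such that $Ls\prec0$ for all $s\in S$. Under \eqref{eq:nested} we may take $L=I$.
\end{claim}

\begin{proof}
The last statement is immediate. Let $C$ be the convex hull of $S$. Suppose that a convex combination of elements of $S$ vanishes. It gives positive total weight to the vectors $Y(z,\psi)$, and their weighted sum is nonnegative. This contradicts Assumption~\ref{as:3}, so $0\notin C$.

A convex subset of a nonzero Euclidean space that misses the origin lies in a half-space $\{s:\ell\cdot s\le0\}$ with $|\ell|=1$. Choose $\ell_1$ in this way for $C$. Choose $\ell_2\in\ell_1^\perp$ for $C\cap\ell_1^\perp$, and continue up to $\ell_j$. Let $L$ have rows $\ell_1,\dots,\ell_j$. For $s\in C$ we have $Ls\ne0$, and the first nonzero component of $Ls$ is negative by construction.
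\end{proof}

Define
\[
\Gamma=\big\{(w,Ls):\ |w|\le\omega(|z|),\ s\in\{Y(z,\psi),-e_1,\dots,-e_j\}\ \text{for some }(z,\psi)\in\B(\Delta)\times P\big\}.
\]
This is a compact subset of $\R^j\times\R^j$. Since $w\ne0$ forces $z\ne0$, Claim~\ref{cl:flag} gives
\begin{equation}\label{eq:Gamma}
(w,s)\in\Gamma,\ \ w\ne0\quad\Longrightarrow\quad s\prec0 .
\end{equation}

\begin{claim}\label{cl:weights}
(i) Let $\varphi_1,\varphi_2$ be continuous on a compact set, with $\varphi_1\le0$ everywhere and $\varphi_2<0$ wherever $\varphi_1=0$. Then $\varphi_1+\eps\varphi_2<0$ on that set for all small $\eps>0$.

(ii) If $E\subset\R^j$ is a compact set of vectors $s\prec0$, there is $K\in\R^j$ with $K\cdot s<0$ on $E$.
\end{claim}

\begin{proof}
(i) The inequality is clear where $\varphi_2<0$. On the compact set $\{\varphi_2\ge0\}$, the function $\varphi_1$ has a negative upper bound and $\varphi_2$ is bounded.

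(ii) Let $E_k=\{s\in E:s_1=\dots=s_{k-1}=0\}$. The vector $K^j=e_j$ works on $E_j$. If $K^{k+1}$ works on $E_{k+1}$, then by (i) the vector $K^k=e_k+\eps K^{k+1}$ works on $E_k$ for small $\eps>0$. Take $K=K^1$.
\end{proof}

Constant weights thus give a decrease away from the origin, but they degenerate as the origin is approached. The next claim produces one function that works at all scales.

\begin{claim}\label{cl:convex}
There is a convex $C^\infty$ function $\Psi:\R^j\to[0,\infty)$ such that
\begin{enumerate}
\item[(i)] $\Psi(0)=0$, and $\Psi(w)>0$ whenever $w\succ0$ and $|w|\le R$;
\item[(ii)] $\nabla\Psi(w)\cdot s<0$ whenever $(w,s)\in\Gamma$ and $\Psi(w)>0$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $h(\sigma)=0$ for $\sigma\le0$ and $h(\sigma)=\int_0^\sigma e^{-1/\zeta}d\zeta$ for $\sigma>0$. This function is smooth, convex and nondecreasing, with $0<h'<1$ on $(0,\infty)$. Let
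\[
\Gamma_k=\{(w,s)\in\Gamma:s_1=\dots=s_{k-1}=0\},
\]
so that $\Gamma_1=\Gamma$. By \eqref{eq:Gamma}, $s_k\le0$ at the points of $\Gamma_k$ with $w\ne0$. The set $\{w\succ0,\ |w|\le R\}$ is the union of the nonempty compact sets
\[
A_{m,l}=\{w:|w|\le R,\ w_1=\dots=w_{m-1}=0,\ w_m\ge R/l\},\qquad 1\le m\le j,\quad l=1,2,\dots
\]
Fix one of them, $A=A_{m,l}$. For $k=m,m-1,\dots,1$ we construct a smooth convex function $u_k$ on $\R^j$ such that
\begin{equation}\label{eq:uk}
u_k(0)<0,\qquad u_k>0\ \text{on }A,\qquad \nabla u_k(w)\cdot s<0\ \text{ if }(w,s)\in\Gamma_k\text{ and }u_k(w)\ge0 .
\end{equation}

\emph{Step 1.} We first find a smooth convex $\tilde u_k$ such that
\begin{equation}\label{eq:tuk}
\tilde u_k(0)=0,\qquad \tilde u_k>0\ \text{on }A,\qquad \nabla\tilde u_k(w)\cdot s\le0\ \text{ if }(w,s)\in\Gamma_k\text{ and }w\ne0 .
\end{equation}
For $k=m$, take $\tilde u_m(w)=w_m$. For $k<m$, assume that $u_{k+1}$ has been constructed, and let
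\[
E=\{(w,s)\in\Gamma_k:u_{k+1}(w)\ge0\}.
\]
This set is compact. On it $w\ne0$, because $u_{k+1}(0)<0$, and hence $s_k\le0$. At its points with $s_k=0$ we have $(w,s)\in\Gamma_{k+1}$, so $\nabla u_{k+1}(w)\cdot s<0$. Claim~\ref{cl:weights}(i) gives $\eps>0$ such that $s_k+\eps\nabla u_{k+1}(w)\cdot s<0$ on $E$. Put
\[
\tilde u_k(w)=w_k+\eps\,h(u_{k+1}(w)).
\]
This function is smooth and convex, and vanishes at $0$. It is positive on $A$, where $w_k=0$ and $u_{k+1}>0$. Writing $h'$ for $h'(u_{k+1}(w))\in[0,1)$, we have
\[
\nabla\tilde u_k(w)\cdot s=(1-h')\,s_k+h'\,\big(s_k+\eps\nabla u_{k+1}(w)\cdot s\big).
\]
On $E$ both terms are nonpositive. At the other points of $\Gamma_k$ with $w\ne0$, we have $h'=0$ and $s_k\le0$. This proves \eqref{eq:tuk}.

\emph{Step 2.} We now make the inequality strict. Let $\eta=\frac12\min_A\tilde u_k>0$, and choose $r\in(0,R]$ such that $\tilde u_k\le\eta/2$ for $|w|\le r$. By \eqref{eq:Gamma} and Claim~\ref{cl:weights}(ii), there is $K$ such that $K\cdot s<0$ for all $(w,s)\in\Gamma$ with $|w|\ge r$. Scale $K$ so that $|K|R<\eta/2$, and put
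\[
u_k(w)=\tilde u_k(w)+K\cdot w-\eta .
\]
Then $u_k<0$ for $|w|\le r$, and $u_k>\eta/2$ on $A$. If $(w,s)\in\Gamma_k$ and $u_k(w)\ge0$, then $|w|>r$, so $\nabla u_k(w)\cdot s\le K\cdot s<0$. This proves \eqref{eq:uk}.

\emph{Step 3.} Let $u^{m,l}$ be the function $u_1$ obtained for $A_{m,l}$, and define
\[
\Psi=\sum_{m=1}^j\sum_{l=1}^\infty c_{m,l}\;h\circ u^{m,l},\qquad
c_{m,l}=\frac{2^{-l}}{1+\|h\circ u^{m,l}\|_{C^l(\B(l))}} .
\]
The series converges with all its derivatives, uniformly on compact sets. So $\Psi$ is smooth, convex and nonnegative. Every term vanishes at $0$, and the term with index $(m,l)$ is positive on $A_{m,l}$. This gives (i). Let $(w,s)\in\Gamma$. By \eqref{eq:uk} with $k=1$, the number $h'(u^{m,l}(w))\,\nabla u^{m,l}(w)\cdot s$ is negative if $u^{m,l}(w)>0$, and it is zero otherwise. If $\Psi(w)>0$, the first case occurs for some $(m,l)$. This gives (ii).
\end{proof}

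Every $w\ne0$ satisfies $w\succ0$ or $-w\succ0$. Hence for each $\rho>0$ there is $\kappa(\rho)>0$ such that
\begin{equation}\label{eq:kappa}
\rho\le|w|\le R\quad\Longrightarrow\quad\max\{\Psi(w),\Psi(-w)\}\ge\kappa(\rho).
\end{equation}
For a solution $x:[t_0,t_1]\to\B(\Delta)$, with $v$ and $\psi$ as in Assumption~\ref{as:2}, write
\[
w(t)=Lv(t),\qquad W_+(t)=\Psi(w(t)),\qquad W_-(t)=\Psi(-w(t)).
\]
None of the constants or comparison functions below depends on the solution.

\begin{claim}\label{cl:diss}
There are $\alpha,\alpha_2\in\K$ such that $W_\pm\le\alpha_2(|x|)$ and, almost everywhere,
\begin{equation}\label{eq:W}
\dot W_+\le-\alpha(W_+),\qquad \dot W_-\ge\alpha(W_-).
\end{equation}
Moreover, for each $\delta\in(0,\Delta]$ there is $c>0$ such that
\begin{equation}\label{eq:dwell}
|x|\ge\delta\ \text{on }[t',t'']\quad\Longrightarrow\quad|w(t')|+|w(t'')|\ge c\,(t''-t').
\end{equation}
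\end{claim}

\begin{proof}
Take $\alpha_2(\sigma)=\sigma+\max\{\Psi(w):|w|\le\omega(\sigma)\}$. For $\sigma>0$ let
\[
\alpha_0(\sigma)=\min\Big(\{1\}\cup\{-\nabla\Psi(w)\cdot s:(w,s)\in\Gamma,\ \Psi(w)\ge\sigma\}\Big).
\]
This function is nondecreasing, and it is positive by compactness and Claim~\ref{cl:convex}. So $\alpha(\sigma)=\int_0^\sigma e^{-\zeta}\alpha_0(\zeta)\,d\zeta$ is of class $\K$ and $\alpha\le\alpha_0$. Since $\nabla\Psi=0$ wherever $\Psi=0$, we obtain
\begin{equation}\label{eq:grad}
\nabla\Psi(w)\cdot s\le-\alpha(\Psi(w))\le0\qquad\text{for all }(w,s)\in\Gamma .
\end{equation}
By \eqref{eq:diss}, for almost all $t$ there are numbers $b_i\ge0$ such that
\begin{equation}\label{eq:split}
\dot w=LY(x,\psi)+\sum_{i=1}^jb_i\,(-Le_i).
\end{equation}
By \eqref{eq:decr}, the pairs $(\pm w,LY(x,\psi))$ and $(\pm w,-Le_i)$ all lie in $\Gamma$. Hence \eqref{eq:grad} gives $\nabla\Psi(\pm w)\cdot\dot w\le-\alpha(\Psi(\pm w))$, which is \eqref{eq:W}.

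The vectors $LY(z,\psi)$ with $z\in\mathcal H(\delta,\Delta)$ and $\psi\in P$, together with the $-Le_i$, form a compact set of vectors $s\prec0$. Claim~\ref{cl:weights}(ii) gives a unit vector $K$ and $c>0$ with $K\cdot s\le-c$ on this set. By \eqref{eq:split}, $K\cdot\dot w\le-c$ almost everywhere while $|x|\ge\delta$. Integration gives \eqref{eq:dwell}.
\end{proof}

\begin{claim}\label{cl:detect}
Let Assumption~\ref{as:1} hold. For each $\eps\in(0,\Delta)$ there are $\delta\in(0,\eps]$ and $\tau,\rho>0$ with the following property. Suppose that $|x(t)|>\eps$, and that either $|x(t_0)|\le\delta$ or $t\ge t_0+\tau$. Then $[t-\tau,t]\subset[t_0,t_1]$, and $|w(t^*)|\ge\rho$ for some $t^*\in[t-\tau,t]$.
\end{claim}

\begin{proof}
Take $\delta\le\eps$ and $\tau$ from Assumption~\ref{as:1}. If $|x(t_0)|\le\delta$, that assumption gives $t>t_0+\tau$. So $t-\tau\ge t_0$ in both cases. Since $|x(t)|>\eps$, the same assumption gives $|x|>\delta$ on $[t-\tau,t]$. Now apply \eqref{eq:dwell} and take $\rho=c\tau/2$.
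\end{proof}

We now use these claims to prove the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $\eps\in(0,\Delta)$, take $\delta,\tau,\rho$ from Claim~\ref{cl:detect} and let $\kappa=\kappa(\rho)$. Choose $\delta'\in(0,\delta]$ with $\alpha_2(\delta')<\kappa$, and let $T=\tau+\alpha_2(\Delta)/\alpha(\kappa)$. We show that $|x(t)|>\eps$ implies one of the following:
\[
\text{(A)}\quad|x(t_0)|>\delta'\ \text{ and }\ t-t_0<T;\qquad\qquad
\text{(B)}\quad|x(t_1)|>\delta'\ \text{ and }\ t_1-t<T .
\]
Suppose that (A) fails. Then Claim~\ref{cl:detect} applies. By \eqref{eq:kappa}, there is $t^*\in[t-\tau,t]$ with $W_+(t^*)\ge\kappa$ or $W_-(t^*)\ge\kappa$. In the first case, \eqref{eq:W} gives $W_+\ge\kappa$ on $[t_0,t^*]$, and therefore
\[
\kappa+\alpha(\kappa)(t^*-t_0)\le W_+(t_0)\le\alpha_2(|x(t_0)|).
\]
This implies (A), a contradiction. So the second case holds. Then $W_-\ge\kappa$ on $[t^*,t_1]$, and
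\[
\kappa+\alpha(\kappa)(t_1-t^*)\le W_-(t_1)\le\alpha_2(|x(t_1)|),
\]
which implies (B).

Let $\eps_k=2^{-k}\Delta$ for $k\ge0$. For $k\ge1$ let $\delta'_k$ and $T_k$ correspond to $\eps_k$. We may assume that $\delta_k'$ decreases strictly to $0$ and $T_k$ increases strictly to $\infty$. Choose $\beta_1\in\K$, and a continuous function $\beta_2$ on $[0,\infty)$ that decreases strictly to $0$, such that $\beta_1(\delta'_k)=\beta_2(T_k)=\eps_{k-1}$ for all $k\ge1$. Put $\beta(r,s)=\sqrt{\beta_1(r)\beta_2(s)}$. If $x(t)\ne0$, then $\eps_k<|x(t)|\le\eps_{k-1}$ for some $k\ge1$. By (A) or (B), one of the two terms on the right of \eqref{eq:two} is at least $\eps_{k-1}$. This proves \eqref{eq:two}. The last statement of item~1 follows on letting $t_1\to\infty$.

For item~2, UGAS includes UGB. Conversely, assume UGB and fix $r>0$. The solutions that start in $\B(r)$ remain in some ball. By item~1 they satisfy $|x(t)|\le\beta_r(|x(t_0)|,t-t_0)$ for some $\beta_r\in\K\mathcal L$. So the origin is uniformly stable and uniformly attracts $\B(r)$. Together with UGB, this is UGAS.
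\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lyap}]
Here $w(t)=LV(t,x(t))$ and $W_+(t)=W(t,x(t))$, so item~1 follows from Claim~\ref{cl:diss} and the definition of $\alpha_2$.

Suppose that a maximal solution remains in $\B(\Delta)$. It is defined for all $t\ge t_0$, and $W_-$ is bounded along it. If $W_-$ were positive at some time, \eqref{eq:W} would make it grow at least linearly. Hence
\begin{equation}\label{eq:zero}
W_-\equiv0\quad\text{along every maximal solution that remains in }\B(\Delta).
\end{equation}
If $LV(t_0,x_0)\prec0$, then $W_-(t_0)>0$ by Claim~\ref{cl:convex}(i). This proves item~2.

We turn to item~3. Let $\mathcal R_r$ be the closure in (c). It is a compact subset of $\{|w|\le R\}$. Clearly (a) implies (b). If (b) holds, then $r\le\Delta$, and \eqref{eq:zero} gives $\Psi(-LV)=0$ on $\R\times\B(r)$. By continuity, $\Psi(-w)=0$ on $\mathcal R_r$, and (c) follows from Claim~\ref{cl:convex}(i).

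Assume (c). Given $\eps\in(0,r)$, take $\delta$ and $\rho$ from Claim~\ref{cl:detect}. The compact set $\{w\in\mathcal R_r:|w|\ge\rho\}$ consists of vectors $w\succ0$, so $\Psi$ has a lower bound $\kappa'>0$ on it. Choose $\delta'\in(0,\delta]$ with $\alpha_2(\delta')<\kappa'$. Suppose that a solution with $|x(t_0)|\le\delta'$ leaves $\B(\eps)$. Then there is $t$ such that $|x(t)|>\eps$ and $x$ stays in $\B(r)$ on $[t_0,t]$. Claim~\ref{cl:detect} gives $t^*\in[t_0,t]$ with
\[
\kappa'\le W_+(t^*)\le W_+(t_0)\le\alpha_2(\delta'),
\]
a contradiction. So the origin is uniformly stable. Solutions from a small ball then remain in $\B(\Delta)$, and item~1 of Theorem~\ref{thm:main} gives (a).

For item~4, let $0<\eps\le|x_0|\le r$ and take a maximal solution from $(t_0,x_0)$. It remains in $\B(\Delta)$. We claim that $|w(t^*)|\ge\rho$ for some $t^*\ge t_0$, where $\rho>0$ depends only on $\eps$. If $|V|\ge\omega_1(|x|)$, take $t^*=t_0$ and $\rho=\omega_1(\eps)$. If $|f|\le M$, then $|x|\ge\eps/2$ on $[t_0,t_0+\eps/(2M)]$, and the claim follows from \eqref{eq:dwell}. By \eqref{eq:W}, \eqref{eq:kappa} and \eqref{eq:zero},
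\[
W(t_0,x_0)\ge W_+(t^*)\ge\kappa(\rho).
\]
So the infimum of $W$ over $\R\times\mathcal H(\eps,r)$ is a positive nondecreasing function of $\eps\in(0,r]$. It is therefore bounded below by a function $\alpha_1\in\K$.
\end{proof}

\section{Conclusions}\label{sec:concl}

With decrescent auxiliary functions and a bound on how fast solutions can leave the origin, stability is no longer needed as a hypothesis of the nested Matrosov theorem. It follows from uniform boundedness and, for functions of time and state, it can be decided locally from the signs of their values. The reason is that a single convex function of the auxiliary functions decreases at every scale. For the global conclusion, boundedness of solutions must still be established by other means.

\begin{thebibliography}{99}

\bibitem{Mat} V.~M. Matrosov, ``On the stability of motion,'' \emph{J. Appl. Math. Mech.}, vol.~26, pp.~1337--1353, 1962.

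\bibitem{RHL} N.~Rouche, P.~Habets, and M.~Laloy, \emph{Stability Theory by Liapunov's Direct Method}. Springer, 1977.

\bibitem{TLPP} A.~R. Teel, A.~Lor\'{\i}a, E.~Panteley, and D.~Popovi\'c, ``Matrosov's theorem using a family of auxiliary functions: an analysis tool to aid time-varying nonlinear control design,'' arXiv:math/0304255, 2003.

\bibitem{LPPT} A.~Lor\'{\i}a, E.~Panteley, D.~Popovi\'c, and A.~R. Teel, ``A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems,'' \emph{IEEE Trans. Automat. Control}, vol.~50, pp.~183--198, 2005.

\bibitem{ST} E.~D. Sontag and A.~R. Teel, ``Changing supply functions in input/state stable systems,'' \emph{IEEE Trans. Automat. Control}, vol.~40, pp.~1476--1478, 1995.

\bibitem{SanT} R.~G. Sanfelice and A.~R. Teel, ``Asymptotic stability in hybrid systems via nested Matrosov functions,'' \emph{IEEE Trans. Automat. Control}, vol.~54, pp.~1569--1574, 2009.

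\bibitem{TNLT} A.~R. Teel, D.~Ne\v{s}i\'c, T.-C. Lee, and Y.~Tan, ``A refinement of Matrosov's theorem for differential inclusions,'' \emph{Automatica}, vol.~68, pp.~378--383, 2016.

\bibitem{KDT} R.~Kamalapurkar, W.~E. Dixon, and A.~R. Teel, ``On reduction of differential inclusions and Lyapunov stability,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~26, art.~24, 2020.

\bibitem{MN} F.~Mazenc and D.~Ne\v{s}i\'c, ``Lyapunov functions for time-varying systems satisfying generalized conditions of Matrosov theorem,'' \emph{Math. Control Signals Systems}, vol.~19, pp.~151--182, 2007.

\bibitem{MMB} F.~Mazenc, M.~Malisoff, and O.~Bernard, ``A simplified design for strict Lyapunov functions under Matrosov conditions,'' \emph{IEEE Trans. Automat. Control}, vol.~54, pp.~177--183, 2009.

\bibitem{AP} A.~Astolfi and L.~Praly, ``A LaSalle version of Matrosov theorem,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.

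\bibitem{SPA} G.~Scarciotti, L.~Praly, and A.~Astolfi, ``Invariance-like theorems and `lim inf' convergence properties,'' \emph{IEEE Trans. Automat. Control}, vol.~61, pp.~648--661, 2016.

\bibitem{Sao} H.~Saoud, ``Composite Lyapunov criteria for stability and convergence with applications to optimization dynamics,'' arXiv:2510.08259, 2025.

\bibitem{Kra} N.~N. Krasovskii, \emph{Stability of Motion}. Stanford University Press, 1963.

\bibitem{IKO} A.~Iggidr, B.~Kalitine, and R.~Outbib, ``Semidefinite Lyapunov functions: stability and stabilization,'' \emph{Math. Control Signals Systems}, vol.~9, pp.~95--106, 1996.

\bibitem{IS} A.~Iggidr and G.~Sallet, ``On the stability of nonautonomous systems,'' \emph{Automatica}, vol.~39, pp.~167--171, 2003.

\bibitem{BS} P.~Bernard and S.~Suhr, ``Lyapounov functions of closed cone fields: from Conley theory to time functions,'' arXiv:1512.08410, 2015.

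\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:sharp}}

Let $\bar Y=\sum_{l=1}^N\lambda_lY(z_l,\psi_l)\ge0$, where $z_l\ne0$, $\lambda_l>0$ and $\sum_l\lambda_l=1$. Put $\delta=\min_l|z_l|$ and $C=\max|Y|$, and fix a unit vector $e$. The set
\[
\mathcal G=\{cQ:\ c\in[\delta,\Delta],\ Q\in SO(n)\}
\]
is connected by smooth paths. Since $n\ge2$, it contains matrices $A_l$ with $A_le=z_l$.

Divide $\R$ into consecutive cycles indexed by $k\in\mathbb Z$. Cycle $k$ consists of $N$ dwell intervals, of lengths $\lambda_1,\dots,\lambda_N$, each followed by a transition of length $2^{-|k|}/N$. Let $A:\R\to\mathcal G$ be smooth and equal to $A_l$ on the $l$th dwell interval of each cycle. Let $\bar\psi=\psi_l$ on that interval, and $\bar\psi=\psi_0$ on the transitions. Define
\[
q_0(t)=Y(A(t)e,\bar\psi(t))-\bar Y .
\]
The integral of $q_0$ over the dwell intervals of a full cycle is zero, and the transitions have finite total length. So there is $C_1>0$ such that $|\int_Jq_0|\le C_1$ for every bounded interval $J$.

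Define the system by $x=A(t)y$ and
\[
\dot y=-|y-e|^{1/2}\,\frac{y}{|y|^{1/2}},
\]
with right-hand side zero at $y=0$. The resulting $f$ is continuous. Since $|y|$ does not increase and $\delta|y|\le|x|\le\Delta|y|$, the origin is UGS. The solution $x(t)=A(t)e$ remains in $\mathcal H(\delta,\Delta)$.

It remains to verify Assumption~\ref{as:2}. Along a solution on $[t_0,t_1]$, the point $y$ moves inward on a ray, so $J=\{t:y(t)=e\}$ is an interval, possibly empty. We also have
\[
\tfrac{d}{dt}|y|\le-\big(|y|\,\big||y|-1\big|\big)^{1/2},
\]
and $|y|$ decreases strictly wherever $y\notin\{0,e\}$. Hence the time spent outside $\{0,e\}$ after time $t$ is at most $\Theta(|y(t)|)$, where
\[
\Theta(s)=\int_0^s(\sigma|\sigma-1|)^{-1/2}\,d\sigma
\]
is of class $\K$. On $J$, let $\psi=\bar\psi$ and $q=q_0$. Outside $J$, let $\psi=\psi_0$, and let $q=0$ where $y=0$ and $q=-C(1,\dots,1)$ elsewhere. In all cases $q\le Y(x,\psi)$, so $v(t)=-\int_t^{t_1}q$ satisfies \eqref{eq:diss}. The interval $J$ meets $[t,t_1]$ only if $|y(t)|\ge1$. Therefore
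\[
|v(t)|\le C\sqrt j\;\Theta(|y(t)|)+C_1|y(t)|\le C\sqrt j\;\Theta(|x(t)|/\delta)+C_1|x(t)|/\delta,
\]
which is \eqref{eq:decr}. \qed

\end{document}
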